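# One Graph Cut of Quasi-Polynomial Size Minimizes Every Tractable Finite-Valued Family of Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Which energies can a single graph cut minimize, if the states of the nodes may be interpreted as labels in any way? We answer this for the families obtained by summing, with arbitrary non-negative real coefficients, terms from a fixed finite set of rational-valued functions on a finite label set. The graph and its interpretation depend only on this set and on the number $n$ of variables, and the edge weights are linear in the coefficients. Minimal cuts must yield minimizers, but their cost need not equal the energy.

If the basic linear programming relaxation is exact for the family, such a graph exists with $n^{O(\log n)}$ nodes, and a unique minimizer can be read directly on designated nodes. For every other family, $2^{\Omega(n)}$ nodes are necessary. No complexity assumption is used. The first case includes the energies of bounded order that are $k$-submodular, tree-submodular, or submodular on any fixed finite lattice.

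## Introduction

Kolmogorov and Zabih asked which energies can be minimized by graph cuts [17]. The usual answers replace each term by a small graph with the same costs. This works for submodular terms on at most three binary variables [17], for convex interactions between ordered labels [10], and for some $k$-submodular terms [12]. It fails for some submodular terms on four variables [25].

Charpiat [4] pointed out that the list depends on the *interpretation*, the function that turns node states into labels. By varying it he minimized energies that are submodular for no ordering of the labels, and he left the study of the complete family open. Iwamasa [11] later showed that some bisubmodular and $k$-submodular terms have no representation under the natural encodings.

Without a bound on the size of the graph, every energy is on the list, since a chain can have one edge per labeling. The real question is which energies have small graphs. We show that the boundary between quasi-polynomial and exponential size is exactly the boundary that Thapper and Živný found between tractable and NP-hard energies [23]. This covers all tractable families, whether or not their labels carry any order.

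The closest earlier results concern general linear programs, which can simulate polynomial-time algorithms on binary inputs [2]. Hertrich and Loho proposed to express an optimum as the difference of two programs [9]. A recent preprint turns efficient optimization into small $(\max,+,-)$ circuits that are exact on real inputs [26]. Such circuits reuse intermediate real values freely. A graph cannot: in Section 5 we give a linear program with $2d$ inequalities that needs a graph of size $2^{\Omega(d)}$. The upper bound therefore requires a structural fact about tractable energies, which limits how often an intermediate value is reused. Our lower bound differs from those on extended formulations [6] in that the optimal value need not be preserved.

The first section defines the model and states the theorem. The second shows how a graph can run a program made of approximate comparisons. The third gives coordinates on sets of minimizers, and the fourth uses them to write the program. The fifth proves the lower bound.

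## 1. Graphs, interpretations and sizes

### 1.1. Families of energies

A *language* $\Gamma$ is a finite set of rational-valued functions of variables in a finite label set $D$. After scaling, we assume that their values are integers. All implicit constants may depend on $\Gamma$.

Given $n\ge2$, let $f_1,\dots,f_m$ be all the *terms* obtained by applying a function of $\Gamma$ to a tuple of variables among $x_1,\dots,x_n$, repetitions allowed. Thus $m=n^{O(1)}$. The energies of $\Gamma$ and their minima are

$$E_\lambda(x)=\sum_{\tau=1}^m\lambda_\tau f_\tau(x),\qquad h(\lambda)=\min_{x\in D^n}E_\lambda(x),\qquad \lambda\in\mathbb R_+^m .$$

A *symmetric fractional polymorphism* of arity $k$ is a probability distribution $\omega$ on symmetric operations $g:D^k\to D$ such that, for all $f\in\Gamma$ and all tuples $x^1,\dots,x^k$,

$$\sum_g\omega(g)\,f\big(g(x^1,\dots,x^k)\big)\le\frac1k\sum_j f(x^j).\tag{1}$$

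Operations act on tuples coordinate by coordinate. We call $\Gamma$ *tractable* if it has such a distribution of arity 2. This is equivalent to the exactness of the basic linear programming relaxation [16], and all other languages are NP-hard [23].

### 1.2. Graphs solving a family

**Definition 1 : Solving graph.** Consider a directed graph with a source, a sink and at least one finite cut. Each edge weight is either $+\infty$ or a linear form in $\lambda$ with non-negative coefficients. An *interpretation* is any map from cuts to $D^n$ that does not depend on $\lambda$. The graph *solves* $(\Gamma,n)$ if some interpretation sends, for every $\lambda\in\mathbb R_+^m$, every minimal cut to a minimizer of $E_\lambda$.

**Theorem : The complete family.** *Let $\Gamma$ be a language.*

*(a) If $\Gamma$ is tractable, $(\Gamma,n)$ is solved by a graph with $n^{O(\log n)}$ nodes, whose weights have rational coefficients of $n^{O(1)}$ bits. Moreover:*

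- *the interpretation is computable in time polynomial in the size of the graph;*
- *there are nodes $o_{i,a}$ such that, whenever $E_\lambda$ has a unique minimizer $x$, every minimal cut puts $o_{i,a}$ on the source side exactly when $x_i=a$;*
- *$h$ is the difference of the minimal cut costs of two graphs obeying the same bounds.*

*(b) Otherwise, every graph solving $(\Gamma,n)$ has $2^{\Omega(n)}$ nodes.*

The chain with one edge per labeling shows that (b) is tight up to the constant in the exponent.

The real functions of bounded arity that satisfy (1) for a given rational $\omega$ form a cone with finitely many rational generators. So (a) applies, for instance, to all $k$-submodular terms of a given arity at once, and to the other classes listed in [16].

### 1.3. Known facts on languages

A map $D\to D$ *preserves minimizers* if applying it to all the labels of a minimizer of any energy of the language gives a minimizer. A language *expresses* a function if that function is the minimum of one of its energies over some auxiliary variables. Inequality (1) passes to expressed functions. We use the following results, numbered as in the arXiv versions.

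**(F1)** There is a minimizer-preserving map whose image $D'$, the *core*, has this property: all minimizer-preserving maps of the restriction $\Gamma'$ of $\Gamma$ to $D'$ are bijections [23, Definition 3, Lemma 5].

Let $\Gamma_c$ consist of the functions of $\Gamma'$ with any subset of their arguments fixed to labels of $D'$.

**(F2)** For each $a\in D'$, $\Gamma_c$ expresses a unary function $u_a$ whose only minimizer is $a$ [23, Proposition 3].

**(F3)** If $\Gamma$ is tractable, then $\Gamma_c$ has symmetric fractional polymorphisms of all arities $k\ge2$, and its rational energies can be minimized in polynomial time [23, Corollary 1], [16, Theorem 5].

**(F4)** Otherwise, for some $a\ne b$ in $D'$, $\Gamma_c$ expresses a unary function $u$ whose minimizers are $a$ and $b$, and a function $f$ with $f(a,b)=f(b,a)<f(a,a)=f(b,b)$ [23, Theorem 6, Lemma 1].

### 1.4. Networks and cut differences

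We work with the closure form of the minimal cut problem [20]. A *network* has binary nodes $s_v$, constraints of the form $s_u\le s_v$, and a cost $a_0+\sum_v a_vs_v$. The $a_v$ are linear forms in $\lambda$ with arbitrary signs. The *value* of the network is its minimal cost. Fixing a node gives another network, after removing all the nodes that this forces.

To turn a network into a graph, read $s_v=1$ as "source side" and represent the constraints by infinite edges. Split each $a_v$ by the signs of its coefficients between the two terminal edges of $v$. Costs change by a linear form that does not depend on the state.

Conversely, a finite edge $u\to v$ of weight $w$ becomes a new node $z$ with $z\le s_u$, $z\le s_v$ and cost $w(s_u-z)$. A graph with $N$ nodes thus gives a network with $O(N^2)$ nodes, whose optimal states restrict to minimal cuts.

Take two networks with costs $c_0,c_1$ and values $V_0,V_1$. Their disjoint union has value $V_0+V_1$. Their *switch* is obtained by adding a node $o$, constrained to be below all nodes of the first network and above all nodes of the second, and subtracting $o\,c_0(\mathbf 1)+(1-o)\,c_1(\mathbf 0)$ from the cost. For a fixed $o$ the optimal cost is $V_o$, so the switch has value $\min(V_0,V_1)$.

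A *cut difference of size $N$* is the difference of the values of two networks with at most $N$ nodes in total. We have

$$\min(V_1-V_2,\,V_3-V_4)=\min(V_1+V_4,\,V_3+V_2)-(V_2+V_4).\tag{2}$$

Hence the minimum and the maximum of two cut differences of size $N$ are cut differences of size $O(N)$.

For $a\in D'$, let $h_{i,a}(\lambda)$ be the minimum of $E_\lambda$ over the $x\in D'^n$ with $x_i=a$.

**Proposition 1 : From values to labels.** *Let $\Gamma$ be tractable. If all the $h_{i,a}$ are cut differences of size $n^{O(\log n)}$, with coefficients of $n^{O(1)}$ bits over a common denominator, then part (a) of the theorem holds.*

**Proof:** If $D'$ is a single label, the result is trivial. Otherwise, $h=\min_a h_{1,a}$ is a cut difference by (F1) and (2). Convert its two networks into graphs, and absorb the resulting linear forms in edges from source to sink. This gives the third property.

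For $a\in D'$, write $h_{i,a}-\min_{b\ne a}h_{i,b}$ as $V_1-V_0$, and let $o_{i,a}$ be the new node of the corresponding switch. A unique minimizer lies in $D'^n$, so this node behaves as required. For $a\notin D'$, tie $o_{i,a}$ to the sink. Take the union of all these graphs, sharing only the terminals.

For a finite cut $s$, the $\lambda$ for which $s$ is minimal form a convex cone $\Lambda_s$, on which $h$ is linear. Interpret $s$ as a minimizer $x$ of $E_{\lambda^\circ}$, with $\lambda^\circ$ in the relative interior of $\Lambda_s$. The function $E_\lambda(x)-h(\lambda)$ is linear and non-negative on $\Lambda_s$, and vanishes at $\lambda^\circ$. It therefore vanishes on all of $\Lambda_s$.

Finally, $\lambda\in\Lambda_s$ means that some flow has the cost of $s$ as its value. This is a linear system in $\lambda$ and the flow, so $\lambda^\circ$ can be found by linear programming. □

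## 2. Running a program inside a graph

### 2.1. Safe programs

An *expression* is a formula, that is a tree, whose leaves are linear forms in $\lambda$. Its operations are the sum, the negation, the positive part $e^+=\max(e,0)$, and the *gate* $\big(\prod_{t\in J}q_t\big)\,e$, where the $q_t$ are bits. We call $e$ the *argument* of the gate. Multiplication by a positive constant is done by scaling the leaves.

A leaf has size 1, and a gate has size $2\,\mathrm{sz}(e)+2$. The other operations add 1 to the total size of their operands.

**Definition 2 : Safe program.** A *program* consists of $T$ *tests* $(g_t,A_t)$ and an output $H$, all of them expressions. Test $t$ involves only the bits $q_1,\dots,q_{t-1}$, and its *tolerance* $A_t$ is always non-negative. The size of the program is the total size of these expressions.

A *run* on $\lambda$ is a sequence of bits such that $q_t=1$ whenever $g_t>A_t$, and $q_t=0$ whenever $g_t<-A_t$. The program *computes* a function if, for all $\lambda\in\mathbb R_+^m$, the output equals that function in every run.

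In a run, a gate is *exposed at $k$* if $J$ contains an index $\ge k$, and $q_t=1$ for all $t\in J$ with $t<k$. The program is *$K$-safe* if, in every run and for every $k$, the argument of each gate exposed at $k$ has absolute value at most $KA_k$.

Safety says that a bit obtained by comparing small quantities never controls a much larger one.

**Proposition 2 : Programs are cut differences.** *A function computed by a $K$-safe program of size $S$ is a cut difference of size $(mS)^{O(1)}$. If the leaves have $b$-bit coefficients over a common $b$-bit denominator, the networks have coefficients of $(bT\log(mSK))^{O(1)}$ bits over a common denominator.*

The rest of this section proves the proposition. We take $K$ to be a positive integer. Geometrically decreasing weights appear in the P-completeness proof for maximum flow [8]. The removal of randomness follows [1, 15].

### 2.2. Probes

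Give each bit two *control* nodes $p_t,\bar p_t$. Write $p^q$ for their state $p_t=q_t$, $\bar p_t=1-q_t$.

For each expression $e$ and each sign $\sigma$, we build a network called the *probe of $\sigma e$*. It consists of a *port* $u$, the controls, and at most $\mathrm{sz}(e)$ internal nodes. Let $\Phi(u,p)$ be its minimal cost over the internal nodes. We will have

$$\Phi(1,p^q)-\Phi(0,p^q)=\sigma e(\lambda,q).\tag{3}$$

The construction is recursive.

- A leaf $\ell$ gives the cost $\sigma\ell u$. A sum gives two probes with the same port. A negation changes $\sigma$.
- For $+e^+$, take a node $z\ge u$ as the port of a probe of $+e$.
- For $-e^+$, take a node $z\le u$ as the port of a probe of $-e$.
- For a gate with argument $e$, take two nodes with $z\ge u$, $z'\le u$, and $z\ge\bar p_t$, $z'\le p_t$ for all $t\in J$. Make each of them the port of a probe of $\sigma e$.

Equation (3) follows by induction from

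$$\min_{z\ge u}cz=c^+u+\min(c,0),\qquad \min_{z\le u}cz=\min(c,0)\,u .$$

For a gate whose bits are all 1, the two slopes add up to $c$. If one bit is 0, then $z=1$ and $z'=0$ whatever $u$ is. The constraints can be satisfied for every $(u,p)$, so $\Phi$ is finite.

Now let $q$ be a run, and let $e$ be an expression whose gates satisfy the safety bound. If $p$ agrees with $p^q$ on the indices below $k$, then

$$|\Phi(u,p)-\Phi(u,p^q)|\le \mathrm{sz}(e)\,KA_k .\tag{4}$$

This is again an induction, in which only gates need an argument. First replace $p$ by $p^q$ in the two inner probes, using the induction hypothesis twice. The cost becomes $c(z+z')$ plus a constant, where $|c|$ is the absolute value of the argument. Then replace $p$ by $p^q$ in the constraints on $z$ and $z'$. This changes nothing unless the gate is exposed at $k$. If it is, the minimum changes by at most $2|c|\le2KA_k$.

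### 2.3. A random network

Let $M=3T$. Draw $\xi_1,\dots,\xi_T$ independently and uniformly in $\{0,1/M,\dots,(M-1)/M\}$, and put $e_t=g_t-\xi_tA_t$. Since $\xi_t\le1$, the gates of $e_t$ satisfy the safety bound.

Fix $\lambda$, and define a run by setting $q_t=1$ exactly when $e_t>0$. Given the earlier draws, at most one value of $\xi_t$ violates

$$|e_t|\ge A_t/(2M).\tag{5}$$

So (5) holds for all $t$ with probability at least $2/3$.

Let $\epsilon=1/(8MSK)$. Build one network from the following probes, which share the controls:

- for each $t$, a probe of $-e_t$ with port $p_t$ and a probe of $+e_t$ with port $\bar p_t$, with their costs multiplied by $\epsilon^t$;
- a probe of $+H$ with a new port $u$, with its cost multiplied by $\epsilon^{T+1}$.

The sizes of the probed expressions add up to at most $4S$.

Assume (5) and fix $u$. We claim that $p^q$ is optimal. Let $p$ first differ from $p^q$ at index $k$, and compare their costs.

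- The probes of the tests before $k$ have the same cost.
- By (3) and (5), the probes of test $k$ cost at least $\epsilon^kA_k/(2M)$ more at $p$.
- In the later probes, replace the controls by $p^q$ while keeping the port values. By (4), this changes the cost by at most $4S\epsilon^{k+1}KA_k=\epsilon^kA_k/(2M)$. After this replacement, (3) shows that the port values $q_t$ and $1-q_t$ are optimal.

Thus $p$ costs at least as much as $p^q$, which proves the claim.

Let $h_\xi$ be the value for $u=1$ minus the value for $u=0$, divided by $\epsilon^{T+1}$. It is a cut difference of size $O(S)$. By (3), at each fixed $\lambda$ it equals the computed function with probability at least $2/3$.

### 2.4. One network for all coefficients

For each $\xi$, list the costs of all states of the two networks defining $h_\xi$, and all differences of these costs. Over all $\xi$ this gives $2^{O(S\log S)}$ linear forms. Their ordering at $\lambda$, ties included, determines which $h_\xi(\lambda)$ are equal to one another. It therefore determines which $\xi$ are correct, since these form the majority.

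An arrangement of $r\ge 2$ hyperplanes in $\mathbb R^m$ has $r^{O(m)}$ cells, so there are $2^{O(mS\log S)}$ orderings. For a given ordering, $R$ independent draws fail to contain a strict majority of correct ones with probability at most $e^{-R/18}$, by Hoeffding's inequality. Hence, for some odd $R=O(mS\log S)$, there are $R$ draws whose median is correct for every $\lambda$.

Majority has a monotone formula of depth $O(\log R)$ [24]. With min and max in place of AND and OR, that formula computes the median. Applying (2) at each level proves Proposition 2. The bound on the coefficients comes from the powers of $\epsilon$. □

## 3. Coordinates on sets of minimizers

In Sections 3 and 4, $\Gamma$ is tractable. We replace $D$ by the core and write $L=\#D\ge2$.

### 3.1. The algebra of the language

For each $k\ge2$, choose a symmetric fractional polymorphism $\omega_k$ of $\Gamma_c$. Inequality (1) depends only on the multiset of the $x^j$. So $\omega_k$ is defined by $k^{O(1)}$ linear constraints with integer coefficients of size $O(k)$, besides non-negativity. We choose a basic solution. By Cramer's rule, its probabilities have a common denominator of $k^{O(1)}$ bits.

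Equip $D$ with all the operations in the supports of the $\omega_k$. Normalize (F2) so that $u_a(a)=0$ and $u_a\ge1$ elsewhere. Then (1) gives

$$\Pr_{g\sim\omega_k}\big[g(b,a,\dots,a)\ne a\big]\le u_a(b)/k .$$

Taking $b=a$ shows that $g(a,\dots,a)=a$ for all our operations. For a large enough constant $k_0$, a union bound gives an operation of arity $k_0$ with $g(b,a,\dots,a)=a$ for all $a,b$. Being symmetric, it is a *near-unanimity* operation. A similar argument appears in [5].

A *subalgebra* is a non-empty set $F\subseteq D^n$ closed under the operations. A *congruence* of $F$ is an equivalence relation compatible with them. Congruences form a lattice, where $\beta\le\alpha$ means that $\beta$ refines $\alpha$. Near-unanimity has three classical consequences:

- this lattice is distributive [19];
- $F$ is determined by its projections on sets of fewer than $k_0$ coordinates [3];
- systems of constraints of bounded arity that are preserved by the operations can be solved in polynomial time [13].

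Let $\mathcal M(F)$ be the set of meet-irreducible congruences, namely the $\alpha$ for which there is a least congruence $\alpha^+>\alpha$. Every congruence is an intersection of members of $\mathcal M(F)$. The *rank* of $\alpha$ is its number of classes.

By distributivity, if $\alpha\in\mathcal M(F)$ lies above an intersection of congruences, it lies above one of them. In particular, $\alpha$ lies above the kernel of some coordinate, as in Jónsson's lemma [14]. Ranks are therefore between 2 and $L$, and $\#\mathcal M(F)\le Bn$, where $B$ is the number of partitions of $D$.

### 3.2. Moves

A *chain* is a formal integer combination $c=\sum_x c_x[x]$ of points of $F$, with $\sum_x c_x=0$. We write $\psi(c)=\sum_x c_x\psi(x)$, and $c/\alpha$ for the image of $c$ on the classes of $\alpha$.

**Definition 3 : Slots and moves.** A *slot* is a triple $\sigma=(\alpha,a,b)$, where $\alpha\in\mathcal M(F)$ and $a,b$ are distinct $\alpha$-classes inside one $\alpha^+$-class. Its rank is that of $\alpha$. A *move* for $\sigma$ is a chain $c_\sigma$ such that

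$$\|c_\sigma\|_1\le2L,\qquad c_\sigma/\alpha=[b]-[a],\qquad c_\sigma/\gamma=0\ \text{ for every congruence }\gamma\not\le\alpha .$$

**Proposition 3 : Existence of moves.** *Every slot has a move. Slots and moves can be computed in polynomial time from the projections of $F$ on at most $k_0$ coordinates.*

**Proof:** Let $\alpha^*$ be the intersection of all $\beta\in\mathcal M(F)$ with $\beta\not\le\alpha$. Every congruence $\gamma\not\le\alpha$ is an intersection of such $\beta$, so it contains $\alpha^*$. By distributivity $\alpha^*\not\le\alpha$, hence $\alpha\vee\alpha^*\ge\alpha^+$.

Join two $\alpha$-classes when they contain $\alpha^*$-equivalent points. Then $a$ and $b$ are linked by a path with fewer than $L$ edges. Choose a witnessing pair $(x,x')$ for each edge, and sum the chains $[x']-[x]$. The result is a move.

The members of $\mathcal M(F)$ and their order can be read on the projections on two coordinates. The search for a witnessing pair is a system of preserved constraints of bounded arity on $(x,x')$. □

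Fix one move for each slot. Call $\psi:F\to\mathbb R$ *affine* if it satisfies (1) with equality on $F$, for every $\omega_k$. Write $c\equiv c'$ if $\psi(c)=\psi(c')$ for all affine $\psi$.

Put $k=L(Bn+1)$, let $\Delta_0$ be the denominator of $\omega_k$, and let $\Delta=\Delta_0^L$. This integer has $n^{O(1)}$ bits and does not depend on $F$.

**Proposition 4 : Triangular expansion.** *Let $1\le r\le L$. Let $c$ be a chain with $\|c\|_1\le2k$, such that $c/\alpha=0$ for all $\alpha\in\mathcal M(F)$ of rank at most $r$. Then there are integers $n_\sigma$ with*

$$c\equiv\frac1\Delta\sum_{\operatorname{rank}\sigma>r}n_\sigma c_\sigma .$$

**Proof:** We prove this with denominator $\Delta_0^{L-r}$, by descending induction on $r$. Write $c=\sum_{j=1}^k([x^j]-[y^j])$, adding cancelling pairs if necessary. For $g$ in the support of $\omega_k$, put $x^g=g(x^1,\dots,x^k)$ and $y^g=g(y^1,\dots,y^k)$. Then

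$$c\equiv k\sum_g\omega_k(g)\,\big([x^g]-[y^g]\big).\tag{6}$$

If $\alpha\in\mathcal M(F)$ has rank at most $r$, the $x^j$ and the $y^j$ have the same multiset of $\alpha$-classes. Since $g$ is symmetric, $x^g$ and $y^g$ are $\alpha$-equivalent. For $r=L$ this gives $x^g=y^g$, so $c\equiv0$.

Let $r<L$, and let $\alpha\in\mathcal M(F)$ have rank $r+1$. Then $\alpha^+$ is an intersection of members of $\mathcal M(F)$ of rank at most $r$, so it relates $x^g$ and $y^g$. For each such $\alpha$ that separates these two points, subtract the move of the slot $(\alpha,y^g/\alpha,x^g/\alpha)$ from $[x^g]-[y^g]$.

Each subtracted move has zero image on all other members of $\mathcal M(F)$ of rank at most $r+1$, because none of them refines $\alpha$. The remainder thus has zero image up to rank $r+1$, and its norm is at most $2+2LBn\le2k$. Apply the induction hypothesis to it and substitute in (6). □

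The case $r=1$ applies to every chain $[x']-[x]$. So the numbers $\psi(c_\sigma)$ determine an affine function up to a constant, and serve as its coordinates.

### 3.3. Restriction to a smaller set

Let $F'\subseteq F$ be a subalgebra. A slot $(\alpha,a,b)$ of $F$ is a *parent* of a slot $(\alpha',a',b')$ of $F'$ if they have the same rank and

$$\alpha|_{F'}=\alpha',\qquad a\cap F'=a',\qquad b\cap F'=b'.$$

A slot of $F$ is thus the parent of at most one slot of $F'$.

**Proposition 5 : No reuse within a rank.** *If $c'$ is a move for a slot $\sigma'$ of $F'$ of rank $r$, there are integers $n_\sigma$ such that, as chains of $F$,*

$$c'\equiv\sum_{\sigma\text{ parent of }\sigma'}c_\sigma+\frac1\Delta\sum_{\operatorname{rank}\sigma>r}n_\sigma c_\sigma .$$

**Proof:** Write $\sigma'=(\alpha',a',b')$. Let $\alpha\in\mathcal M(F)$ have rank at most $r$, and suppose $c'/\alpha\ne0$. By the definition of a move, $\alpha|_{F'}\le\alpha'$. Counting classes shows that $\alpha$ has rank $r$, that $\alpha|_{F'}=\alpha'$, and that the inclusion induces an isomorphism $F'/\alpha'\to F/\alpha$.

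This isomorphism matches the least non-trivial congruences of the two quotients. So $\sigma'$ has exactly one parent $(\alpha,a,b)$ on $\alpha$, and $c'/\alpha=[b]-[a]$. Conversely, every parent arises in this way.

It follows that $c'$ minus the moves of its parents has zero image up to rank $r$. Its norm is at most $2L(1+Bn)=2k$, so Proposition 4 applies. □

## 4. Building the graph

Fix a variable $i$ and a label $a$, and let $X=\{x\in D^n:x_i=a\}$, which is a subalgebra. We write a safe program computing $h_{i,a}$. Following Frank and Tardos [7], it treats $\lambda$ one order of magnitude at a time.

### 4.1. Stages

A *stage* is a vector $\mu\in\mathbb N^m$. Let $U$ be its support, and let $F$ be the set of minimizers of $E_\mu$ on $X$.

Sum (1) over the terms with the weights $\mu_\tau$, at points of $F$. Minimality forces equality. Hence $F$ is a subalgebra, and each $f_\tau$ with $\tau\in U$ is affine on $F$. By (F3) we can compute in polynomial time a point $x_F\in F$ and the small projections of $F$, and thus its moves.

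Put $\phi(x)=(f_\tau(x))_\tau\in\mathbb Z^m$, and let $\phi_U$ be $\phi$ with the coordinates outside $U$ set to zero. The *generators* of the stage are the following indexed family of vectors:

- $\phi_U(c_\sigma)$ for each slot $\sigma$, with the rank of $\sigma$;
- the unit vector of each $\tau\notin U$, with rank $L+1$.

There are at most $P=L^2Bn+m$ of them. Let $W$ be their span. By Proposition 4, for all $x,x'\in F$,

$$\phi(x')-\phi(x)=\frac1\Delta\sum_w n_w\,w,\qquad n_w\in\mathbb Z.\tag{7}$$

A solvable system of linear equations over the integers has a solution of polynomial length, which can be found in polynomial time [21, Chapter 5]. The generators have polynomially bounded entries. So there is an integer $C=2^{n^{O(1)}}$, at least $P$ and independent of $\mu$, with two properties. First, (7) holds with $\sum|n_w|\le C$. Second, the linear relations between generators are spanned by integer relations of $\ell_1$-norm at most $C$.

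**Proposition 6 : One step.** *There are a precision $\eta=2^{-n^{O(1)}}$ and a polynomial-time algorithm, given $\Delta$, with the following property. Let $\lambda\ge0$ satisfy $A=\sum_w|\langle\lambda,w\rangle|>0$. From $\mu$ and approximations within $\eta$ of the numbers $\langle\lambda,w\rangle/A$, the algorithm finds a stage $\mu'$, longer than $\mu$ by at most $n^{O(1)}$ bits, such that:*

- *$U'\supseteq U$, $F'\subseteq F$ and $\dim W'<\dim W$;*
- *$F'$ contains all minimizers of $E_\lambda$ on $F$.*

*It also finds integers of $n^{O(1)}$ bits such that, for every new generator $w'$,*

$$w'=\sum_{w\text{ parent of }w'}w+\frac1\Delta\sum_{\operatorname{rank}w>\operatorname{rank}w'}n_{w'w}\,w,\tag{8}$$

*and such that*

$$\phi_{U'}(x_{F'})-\phi_U(x_F)=\frac1\Delta\sum_w n_{0w}\,w .\tag{9}$$

*Here a generator of rank $L+1$ is its own parent.*

**Proof:** Let $\tilde y$ be the vector of approximations, and put $\delta=1/(4C)$. Simultaneous Diophantine approximation [18] finds in polynomial time an integer $1\le\ell\le2^{P^2}\delta^{-P}$ and an integer vector $z$ with $\|\ell\tilde y-z\|_\infty\le\delta$. With $\eta=2^{-P^2}\delta^{P+1}$, we obtain

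$$\big|\ell\langle\lambda,w\rangle/A-z_w\big|\le\frac1{2C}\quad\text{for every }w.\tag{10}$$

For an integer relation $\sum n_ww=0$ of norm at most $C$, (10) gives $|\sum n_wz_w|\le1/2$, so this sum is zero. We can therefore compute a rational vector $\nu$ of $n^{O(1)}$ bits with $\langle\nu,w\rangle=z_w$ for all $w$. Also by (10), $z\ne0$, and $\nu_\tau\ge0$ for $\tau\notin U$.

Let $x,x'\in F$ with $E_\nu(x')>E_\nu(x)$. In (7) we then have $\sum n_wz_w\ge1$, and (10) gives $E_\lambda(x')>E_\lambda(x)$. So the minimizers of $E_\lambda$ on $F$ lie in the set $F'$ of minimizers of $E_\nu$ on $F$.

Scale $\nu$ to an integer vector, and put $\mu'=Z\mu+\nu$ with

$$Z=1+\|\nu\|_1\big(1+2\max_{f\in\Gamma}\|f\|_\infty\big).$$

Then $\mu'\ge0$, its support is $U'=U\cup\{\tau:\nu_\tau>0\}$, and its set of minimizers on $X$ is $F'$.

Propositions 5 and 4 give (8) and (9) on the coordinates in $U$. The old unit vectors supply the coordinates in $U'\setminus U$. The integers are then found by solving these equations.

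By (8), $W'\subseteq W$. The vector $\nu$ is orthogonal to $W'$, since it vanishes outside $U'$ and $E_\nu$ is constant on $F'$. It is not orthogonal to $W$, since $z\ne0$. □

Start from $\mu=0$. After at most $m$ steps we have $A=0$. By (7), $E_\lambda$ is then constant on $F$, and $\lambda$ vanishes outside $U$. So

$$h_{i,a}(\lambda)=\langle\lambda,\phi_U(x_F)\rangle .$$

The right-hand side starts at zero and is updated by (9).

### 4.2. Layers and registers

Unfolding (8) over $m$ steps could give expressions of exponential size. We avoid this by the principle of union by size.

Give *mass* 1 to the initial generators and to those without a parent. Give any other generator the total mass of its parents. Since a generator has at most one child, masses never exceed $P(m+1)$.

The *layer* of a generator is the pair formed by its rank and $\lfloor\log_2(\text{mass})\rfloor$. Order the layers by decreasing rank, and then by increasing mass. There are $O(\log n)$ layers. On the right-hand side of (8), at most one generator lies in the layer of $w'$, and it is a parent. All the others lie in earlier layers.

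Give each layer $P(m+1)$ *registers*, which will hold the numbers $\langle\lambda,w\rangle$. A generator with a parent in its own layer inherits the register of that parent. Any other generator takes a register of its layer that has never been used. An occupied register that is not inherited is *closed* for good.

The content of register $v$ after step $j$ is then

$$Y_v^j=\Big(\prod_{l\le j}\kappa_v^l\Big)\Big(Y_v^0+\sum_{l\le j}\ \sum_{u\prec v}\frac{n_{vu}^l}{\Delta}\,Y_u^{l-1}\Big).\tag{11}$$

Here $u\prec v$ means that $u$ is in an earlier layer. The bit $\kappa_v^l$ is 0 exactly when $v$ is closed at step $l$. The integers $n_{vu}^l$ come from (8), with the value $\Delta$ for a parent. Initially, $Y_v^0=\lambda_\tau$ for the register of the unit vector of $\tau$, and $Y_v^0=0$ for all other registers.

### 4.3. The program

Write each integer $n_{vu}^l$ as $\sum_b2^b(q_b-q'_b)$, using bits produced at step $l$. Then (11) is an expression. Each layer multiplies the size by $n^{O(1)}$, so every $Y_v^j$ has size $n^{O(\log n)}$. The same holds for

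$$A^j=\sum_v\big((Y_v^{j-1})^++(-Y_v^{j-1})^+\big)\qquad\text{and}\qquad H=\sum_{l\le m}\sum_u\frac{n_{0u}^l}{\Delta}\,Y_u^{l-1}.$$

The program has $m$ steps and output $H$. All tests of step $j$ have tolerance $\theta A^j$, where $\theta=\eta/2$. When $A^j>0$, they perform two tasks.

*Measurement.* For each register $v$, start with $\rho=0$. At round $r=1,2,\dots$, test $Y_v^{j-1}-\rho A^j$, obtain a bit $q$, and add $2^{-r}(2q-1)$ to $\rho$. The product $\rho A^j$ is written with gates on these bits. By induction, $|Y_v^{j-1}/A^j-\rho|\le2^{-r}+\theta$ after round $r$. Polynomially many rounds give precision $\eta$.

*Computation.* The test of $(3-2q-2q')A^j$ returns the NAND of $q$ and $q'$. Polynomially many such tests therefore run a circuit for Proposition 6 and for the assignment of registers. They produce the bits of $\kappa_v^j$, $n_{vu}^j$ and $n_{0u}^j$.

**Proposition 7 : Correctness and safety.** *This program has $n^{O(1)}$ tests and size $n^{O(\log n)}$. It computes $h_{i,a}$ and is $2^{n^{O(1)}}$-safe.*

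**Proof:** The counts follow from the construction. For arbitrary values of the bits, (11) gives $|Y_v^j|\le|Y_v^{j-1}|+2^{n^{O(1)}}A^j$. Hence

$$A^{j'}\le2^{n^{O(1)}}A^j\qquad\text{for all }j'\ge j.\tag{12}$$

While $A^j>0$, the program follows Section 4.1. Once $A^j=0$, its bits are arbitrary, but all registers remain zero and nothing more is added to $H$. So $H=h_{i,a}(\lambda)$ in every run.

For safety, consider a gate exposed at a test of step $j$. There are two cases.

- The gate encodes a digit of an integer, a measurement or a NAND. Its argument is then a fixed multiple of $Y_u^{j'-1}$ or of $A^{j'}$, for some $j'\ge j$.
- The gate is the outer gate of some $Y_v^{j'}$. Then $j'\ge j$, and $\kappa_v^l=1$ for $l<j$. Its argument equals $Y_v^{j-1}$ plus the summands of (11) with $l\ge j$.

In both cases, (12) bounds the argument by $2^{n^{O(1)}}A^j$. An occurrence of the gate inside a larger expression is scaled by $O(\log n)$ further constants, each of $n^{O(1)}$ bits. Dividing by the tolerance $\theta A^j$ gives the stated bound. □

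The leaves have a common denominator of $n^{O(1)}$ bits, formed from powers of $\Delta$, $2$ and $1/\theta$. Propositions 7, 2 and 1 together prove part (a) of the theorem.

## 5. Families that need exponential graphs

### 5.1. Counting blocks

Let $Q\subset\mathbb R^d$ be finite. Consider a network whose costs are affine in $y\in\mathbb R^d$, and let $a_v\in\mathbb R^d$ now denote the linear part of the cost of node $v$. Assume that, for all $y$ in an open neighborhood of 0, a fixed interpretation sends every optimal state to a minimizer of $\langle y,\cdot\rangle$ on $Q$. All the points $y$ below lie in this neighborhood.

Let $Q(y)$ be the set of these minimizers, and $\operatorname{lin}Q(y)$ the span of their differences. Let $\mathcal S(y)$ be the set of optimal states, which is closed under coordinatewise min and max.

Call $y$ *adapted* if $\sum_v a_v(s_v-s'_v)\in\operatorname{lin}Q(y)$ for all $s,s'\in\mathcal S(y)$. Any $y$ becomes adapted after a small generic perturbation orthogonal to $\operatorname{lin}Q(y)$. This leaves $Q(y)$ unchanged and can only shrink $\mathcal S(y)$.

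Among the nodes that are not constant on $\mathcal S(y)$, group those that agree in every optimal state. We call the groups *blocks*. The *vector* of a block is the sum of its $a_v$. Let $b(y)$ be the number of blocks with a non-zero vector.

**Proposition 8 : Blocks must merge.** *Let $y$ be adapted.*

1. *All block vectors lie in $\operatorname{lin}Q(y)$. If $\#Q(y)\ge2$, then $b(y)\ge1$.*
2. *Let $Q'$ be the set of minimizers of a linear form on $Q(y)$. Suppose that a proportion at least $\gamma$ of the non-zero block vectors lie outside $\operatorname{lin}Q'$. Then some adapted $y'$ satisfies $Q(y')=Q'$ and $b(y')\le(1-\gamma/2)\,b(y)$.*

**Proof:** Take a non-constant node $v$. Let $s$ be the least optimal state with $s_v=1$, and $s'$ the greatest with $s'_v=0$. The optimal states $s$ and $\min(s,s')$ differ exactly on the block of $v$, so its vector lies in $\operatorname{lin}Q(y)$.

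If all block vectors vanish, every optimal state stays optimal under all small perturbations of $y$. Its interpretation must then minimize every linear form on $Q(y)$, so $Q(y)$ is a single point.

For the second part, perturb $y$ slightly so that the minimizers become $Q'$, and then make it adapted. We have $\mathcal S(y')\subseteq\mathcal S(y)$, so each new block is a union of old blocks. Its vector lies in $\operatorname{lin}Q'$. If that vector is non-zero, the new block contains either an old block with a non-zero vector in $\operatorname{lin}Q'$, or at least two old blocks with vectors outside $\operatorname{lin}Q'$. Counting gives the bound. □

### 5.2. Languages that are not tractable

We first choose $Q$, using the argument for expander codes [22]. Let $G$ be a matrix with $\lceil d/20\rceil$ rows and $d$ columns, each column being a sum of five independent random unit vectors. The probability that some $j$ columns meet at most $5j/2$ rows is at most

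$$\binom dj\,2^{5j}\,(100j/d)^{5j/2}.$$

For a small constant $\gamma>0$, this is at most $3^{-j}$ whenever $1\le j\le\gamma d$. Fix a $G$ for which none of these events occurs. Every non-empty set of at most $\gamma d$ columns then meets some row exactly once. So every non-zero real vector in $\ker G$ has more than $\gamma d$ non-zero coordinates.

The row sums of $G$ average at most 100. On $\{0,1\}^d$, the vector $Gx$ therefore takes at most $101^{\lceil d/20\rceil}\le2^{d/2}$ values, for large $d$. Let $Q$ be a largest fiber. It has at least $2^{d/2}$ points, it is recognized by a circuit with $O(d)$ NAND gates, and $\operatorname{lin}Q\subseteq\ker G$.

**Proof of part (b):** Identify the labels $a,b$ of (F4) with $0,1$. Large multiples of $u$ confine the variables to these two labels. Up to constants, (F2) and (F4) then provide unary terms of both signs and products of two variables with positive coefficients. The function

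$$x_1x_2+2x_1x_3+2x_2x_3-2x_1-2x_2-3x_3+3$$

is non-negative, and vanishes exactly when $x_3$ is the NAND of $x_1$ and $x_2$. Enforce the circuit for $Q$ and its acceptance with large weights, and add $\sum_i\big((1+y_i)x_i+(1-x_i)\big)$.

This is an energy of $\Gamma_c$ on $O(d)$ variables. Its coefficients are affine in $y$, and non-negative for small $y$. Its minimizers restrict to minimizers of $\langle y,\cdot\rangle$ on $Q$.

We next remove the constants in the standard way (compare [23, Lemma 6]). By (F1), the minimizer-preserving maps of $\Gamma'$ form a group $\mathcal G$. For each map $g\notin\mathcal G$, take an energy and a minimizer that $g$ does not preserve, and merge the variables labeled $c$ into one variable $z_c$. The sum $E^0$ of these energies has exactly the maps in $\mathcal G$ as its minimizers.

Every $g\in\mathcal G$ preserves the functions of $\Gamma'$. To see this, add a small multiple of $f(z_{c_1},\dots,z_{c_r})$ to $E^0$. The new minimizers form a non-empty $\mathcal G$-invariant subset of $\mathcal G$, hence all of $\mathcal G$. So $f(gc_1,\dots,gc_r)$ does not depend on $g$.

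In our energy, replace each constant $c$ by $z_c$ and add a large multiple of $E^0$. From any minimizer over $D$ we recover a minimizer of the original energy: apply the map of (F1), and then the inverse of the permutation carried by $z$. This rule does not depend on $y$.

A graph with $N$ nodes solving $(\Gamma,n)$ thus gives a network with $O(N^2)$ nodes as in Section 5.1, for some $d=\Omega(n)$.

Start from an adapted $y$ with $Q(y)=Q$. Block vectors lie in $\ker G$, so some coordinate $i$ is non-zero in a proportion at least $\gamma$ of the non-zero ones. Let $Q'$ be the larger of the two parts of $Q(y)$ defined by the value of $x_i$. All vectors of $\operatorname{lin}Q'$ vanish at $i$, so Proposition 8 applies.

After $\lfloor d/2\rfloor-1$ such steps, at least two points remain, and so does a non-zero block. The network therefore has at least $(1-\gamma/2)^{-(\lfloor d/2\rfloor-1)}$ nodes. This gives $N=2^{\Omega(n)}$. □

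### 5.3. Example : a small linear program

Part (a) is not a consequence of polynomial-time solvability alone. Perturb slightly the $2d$ facet normals of a cube, so that it remains a combinatorial cube and any $d$ normals are linearly independent. Let $Q$ be its vertex set. The energies $\langle\lambda^+-\lambda^-,\cdot\rangle$ on $Q$ are minimized by a linear program with $2d$ inequalities.

A face of dimension $j$ has $2j$ facets, and a non-zero vector parallel to that face is parallel to at most $j-1$ of them. By averaging, some facet satisfies Proposition 8 with $\gamma=1/2$. Descending from the cube to an edge shows that any network has at least $(4/3)^{d-1}$ nodes. Any solving graph thus has $2^{\Omega(d)}$ nodes.

## Discussion

Once the interpretation is free, one graph cut of quasi-polynomial size minimizes the energies of a finite-valued language exactly when the language is tractable. No other choice of interpretation can add a language to this list at subexponential size.

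Both halves come from one property of graphs. As the set of minimizers shrinks, a graph can merge the quantities it holds but cannot copy them (prop. 8). Tractable energies need copies only when passing to a lower rank, and the number of ranks is bounded (prop. 5).

The graphs of part (a) are far too large for use on images, and we proved their existence by a probabilistic argument. We have not determined whether $n^{O(\log n)}$ can be lowered to a polynomial for every tractable language; the logarithm comes only from the layers of Section 4.2. Languages with infinite costs, and label sets that grow with $n$, are not covered.
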